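# A Rounding Framework for Leader Selection under Link Noise with Arbitrary Convex Error Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a leader-follower multi-agent system (MAS) with noisy links, the choice of leaders determines the covariance of the steady-state error. Existing guarantees for leader selection concern particular functions of this covariance, chiefly its trace. In this paper, we give one polynomial-time algorithm for every error measure that is convex in the map from noise to error and is given by a value and subgradient oracle. This class includes every expected norm of the error, such as the peak error, and semidefinite upper bounds on the covariance. We consider linear dynamics with Gaussian link noise on a connected undirected network, with arbitrary nonnegative leader costs. For $0<\epsilon\le1$, the algorithm spends at most $5+4/\epsilon$ times a given budget, and matches the best set within that budget up to a factor $1+\epsilon$ in the scale of the error. Alternatively, it spends $1+\epsilon$ times the budget and loses a factor $12/\epsilon^2$. Unless P = NP, the order $1/\epsilon$ cannot be improved, and no constant factor is possible for this class without exceeding the budget. The underlying fact is that any random choice of leaders is matched in the semidefinite order, up to a factor $1-\epsilon$, by one fixed set of at most $4/\epsilon$ times its expected cost. With a further logarithmic factor in cost, we extend the approach to switching and time-varying topologies that reach steady state between changes.

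## I. Introduction

Multi-agent systems such as vehicle formations and sensor networks coordinate through measurements exchanged between neighbors. In a leader-follower system, a few agents hold their desired states, and the others steer using relative measurements. Link noise leaves a persistent error, whose size and spatial pattern depend on where the leaders are.

Clark, Bushnell, and Poovendran [1] proved that the total mean-square error $R(S)$ is a supermodular function of the leader set $S$. Greedy selection of $k$ leaders therefore has error at most $(1-1/e)R^\ast+R_{max}/e$, where $R^\ast$ is the optimum and $R_{max}$ is the error of the worst single leader. They asked whether the problem has useful structure beyond supermodularity.

This question matters most when the requirement is not the total mean-square error. A formation must keep the spacings between neighbors accurate. Safety depends on the largest deviation of any agent. Agents may have different tolerances and different costs of leading. Supermodularity already fails for the error of one spacing, and greedy selection of $n-2$ out of $n$ agents can then be arbitrarily worse than the best three (Section VI).

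In this paper, we show that the set of achievable error covariances is approximately convex, and we use this structure to select leaders for a general error measure. For connected undirected networks with the dynamics of [1] and Gaussian noise, we make the following contributions:

- We prove that any random choice of leaders can be replaced by one fixed set of at most $4/\epsilon$ times the expected cost. The loss is a factor $1-\epsilon$, simultaneously for all convex error measures (Theorem 2).
- Given an oracle for a convex error measure, we select leaders with error ratio $1+\epsilon$ using $5+4/\epsilon$ times the budget, or with error ratio $12/\epsilon^2$ using $1+\epsilon$ times the budget (Theorem 3). The costs and the set of eligible agents are arbitrary.
- We prove that, unless P = NP, error ratio $1+\epsilon$ with $\epsilon<1/2$ requires a budget factor of at least $1/\epsilon-1$, and that no constant ratio is attainable within the budget (Theorem 4).
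- We treat $m$ predefined topologies with a further factor $O(\log m)$ in cost. We also give an online algorithm for unknown topologies and bounded homogeneous measures (Theorems 5 and 6). As in [1], each topology is evaluated in steady state.

The paper is organized as follows. Section II reviews related work, and Section III gives the model and definitions. Sections IV and V treat static and dynamic networks. Section VI compares our approach with greedy selection, and Section VII concludes.

## II. Related Work

The steady-state error under link noise was related to effective resistance in [2]. Greedy leader selection for the total variance was proposed in [3], and convex relaxations without approximation guarantees were developed in [4]. Supermodularity was proved in [1], for Gaussian free fields in [5], and for noise-corrupted leaders in [6].

The closest multiplicative guarantees come from column subset selection. Yalamanchili and Bhaskara [7] reduce the selection of grounded vertices to that problem. By a theorem of Guruswami and Sinop [8], $O(k/\epsilon)$ leaders then come within $1+\epsilon$ of the best $k$ in total variance, with a better constant than ours. For the maximum and other $\ell_q$ norms of the agents' variances, [7] obtains a factor $\mathrm{poly}(1/\epsilon)$ with $(1+\epsilon)k$ columns. These results assume equal costs and compare against the best $k$-dimensional subspace. Such a comparison cannot handle general measures, since one dimension already removes all the error of a scalar output. We know of no earlier constant-factor guarantee on general networks, even with a constant-factor increase in budget, for the expected peak error or for general covariance constraints.

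In experimental design, spectral rounding handles general criteria when the number of measurements exceeds the dimension [9], [10]. Here the measurements are exact and fewer than the dimension. For general Gaussian vectors this setting contains sparse regression, which is hard even when both sparsity and accuracy are greatly relaxed [11]. Our results thus depend on the network structure.

Several of our tools have precedents. The two-parameter guarantee resembles the filtering theorem for $k$-median [12]. Lemma 3 adapts the leverage score reweighting of [13]. The sampler of Lemma 4 is related to sequential determinantal sampling [14] and to the barrier method [15] in its online form [16]. Identity (6) is the classical ground state representation; see [17]. The outer loop follows the round-or-cut method [18] and the reweighting approach to hitting sets [19]. The main new ingredient is Lemma 5, which bounds the effect of any set of leaders, in every direction, by a sum over its members.

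## III. Preliminaries and Background

### A. System Model

The agents $V=\{1,\dots,n\}$, $n\ge2$, form a connected undirected graph $G=(V,E)$. Link $\{u,v\}$ has noise variance $\nu_{uv}>0$. Let $a_{uv}=\nu_{uv}^{-1}$ on links, $a_{uv}=0$ otherwise, and $D_u=\sum_v a_{uv}$. The weighted Laplacian $L$ is defined by
$$f^TLf=\sum_{\{u,v\}\in E}a_{uv}(f_u-f_v)^2 .$$

A nonempty set $S$ of leaders holds the desired states $x^\ast_u$. As in [1], each follower obeys
$$\dot x_u=-D_u^{-1}\sum_v a_{uv}\big(x_u-x_v-(x_u^\ast-x_v^\ast)+\epsilon_{uv}(t)\big),$$
where the $\epsilon_{uv}$, indexed by ordered pairs, are independent Gaussian white noises of intensity $\nu_{uv}$.

Let $L_{ff}$ be the restriction of $L$ to the followers, and let $\Sigma_S$ be $L_{ff}^{-1}$ padded with zeros to size $n\times n$. In steady state, the normalized error $\xi=\sqrt2(x-x^\ast)$ has distribution $N(0,\Sigma_S)$ [1], [2].

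Let $\mathcal H_S=\{f\in\mathbf R^n: f_u=0\text{ for }u\in S\}$. Let $M_S$ be a matrix whose columns form a basis of $\mathcal H_S$ with $M_S^TLM_S=I$. Given $S$ and any $O\subseteq V$, let $P_O$ be the orthogonal projection of $\mathbf R^{n-|S|}$ onto $\{z: M_Sz\in\mathcal H_O\}$. We write $\langle X,Z\rangle=\mathrm{Tr}(X^TZ)$.

**Lemma 1.** *$\Sigma_S=M_SM_S^T$ and $\Sigma_{S\cup O}=M_SP_OM_S^T$. In particular, adding leaders can only decrease $\Sigma_S$ in the semidefinite order.*

*Proof.* The follower rows of $M_S$ form a square matrix $M_f$ with $M_f^TL_{ff}M_f=I$, so $M_fM_f^T=L_{ff}^{-1}$. Write $P_O=RR^T$, where $R$ has orthonormal columns. Then $M_SR$ is a valid choice of $M_{S\cup O}$. ∎

### B. Quantifying System Error

An error with covariance $MM^T$ can be written $\xi=Mg$, with $g$ a standard Gaussian vector.

**Definition 1.** A real function $J$ on the positive semidefinite $n\times n$ matrices is a *convex error measure* if $M\mapsto J(MM^T)$ is convex on $\mathbf R^{n\times n}$. It is *homogeneous* if $J(t^2\Sigma)=tJ(\Sigma)$ for all $t\ge0$.

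The following are convex error measures.

1. $\mathbf E\,\ell(\xi)$, for any convex loss $\ell$ with finite Gaussian expectations. This includes the peak error $\mathbf E\max_u|\xi_u|$ and the peak spacing error $\mathbf E\max_{\{u,v\}\in E}|\xi_u-\xi_v|$.
2. $\mathrm{Tr}(C\Sigma C^T)^{1/2}=\|CM\|_F$, for any output matrix $C$. For $C=I$ this is $\sqrt{2R(S)}$.
3. $\lambda_{max}(C\Sigma C^T)^{1/2}=\|CM\|_2$. For $C=I$ this is $\lambda_{min}(L_{ff})^{-1/2}$.
4. Finite maxima and nonnegative sums of convex error measures. Hence any list of constraints $C_j\Sigma C_j^T\preceq\Theta_j$, with $\Theta_j\succ0$, has the form $J(\Sigma)\le1$.

For an $n\times r$ matrix $M$ with $r\le n$, define $\varphi_M(X)=J(MXX^TM^T)$. This is a convex function on $\mathbf R^{r\times r}$.

**Lemma 2.** *Let $J$ be a convex error measure.*

*(a) If $0\preceq\Sigma'\preceq\Sigma$, then $J(\Sigma')\le J(\Sigma)$.*

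*(b) For $t>0$, every subgradient $Z$ of $\varphi_M$ at $tI$ is symmetric and positive semidefinite.*

*Proof.* (a) We have $\Sigma'^{1/2}=\Sigma^{1/2}X$ for some $X$ with $\|X\|_2\le1$. Such an $X$ is a convex combination of orthogonal matrices, and $\varphi_{\Sigma^{1/2}}$ equals $J(\Sigma)$ at each of them.

(b) For orthogonal $R$ we have $\varphi_M(tR)=\varphi_M(tI)$, so $\langle Z,R\rangle\le\mathrm{Tr}Z$. Maximizing over $R$ shows that $\mathrm{Tr}Z$ is the sum of the singular values of $Z$. This forces $Z=Z^T\succeq0$. ∎

We assume an oracle that returns the value and a subgradient of $M\mapsto J(MM^T)$. An algorithm is *efficient* if its number of oracle calls and real arithmetic operations, including roots, is polynomial in $n$, $\log(\nu_{max}/\nu_{min})$, and the reciprocals of its accuracy parameters.

## IV. Leader Selection in Static Networks

In this section, we first show how to round a fractional choice of leaders. We then consider two problems: minimizing the error under a budget, and minimizing the cost under an error bound. Agent $v$ has cost $c_v\ge0$, and $c(S)=\sum_{v\in S}c_v$.

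### A. Rounding a Fractional Leader Set

A *fractional leader set* is a vector $y\ge0$ with $\sum_vy_v\ge1$. We allow the cost to grow by a factor $B$, and use either of two parameter settings:

| Setting | Range | $\beta$ | $\gamma$ | $\theta$ | $\tau$ |
|---|---|---|---|---|---|
| (P1) | $B>4$ | $2$ | $B/2$ | $0$ | $1-4/B$ |
| (P2) | $B>1$ | $\sqrt B$ | $\sqrt B$ | $1$ | $(1-B^{-1/2})^2$ |

In both, $\beta,\gamma>1$ and $\beta\gamma=B$. We count $B-1$ as an accuracy parameter.

**Definition 2.** A *certificate* for $(S,y)$ consists of positive semidefinite matrices $A_0,A_1,\dots,A_n$ of size $n-|S|$, with $A_0\preceq I$, such that
$$P_O\succeq A_0-\sum_{v\in O}A_v\quad\text{for all }O\subseteq V,\qquad\text{and}\qquad A_0-\sum_vy_vA_v\succeq\tau I. \tag{1}$$

**Theorem 1.** *Given a fractional leader set $y$ and $\eta\in(0,1]$, an efficient deterministic algorithm finds a nonempty set $S\subseteq\{v:y_v>0\}$ with $c(S)\le(1+\eta)B\,c^Ty$, together with a certificate for $(S,y)$.*

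The construction has three steps. We replace $y$ by finite feedback gains, replace those gains by actual leaders, and bound what any other set of leaders could add.

Let $H=\{v:By_v\ge1\}$ and $U=V\setminus H$. The agents in $H$ will be leaders. For gains $\kappa_v\ge0$ on $U$, let $K=\mathrm{diag}(\kappa)$ and $\Gamma=(L_{UU}+K)^{-1}$. Both matrices are extended by zeros on $H$. When $L_{UU}+K$ is positive definite, $\Gamma$ has nonnegative entries, because the off-diagonal entries of $L$ are nonpositive.

**Lemma 3.** *One can efficiently compute gains such that $L_{UU}+K\succ0$ and*
$$\gamma y_v\le\kappa_v\Gamma_{vv}\le(1+\eta)\gamma y_v\qquad\text{for all }v\in U. \tag{2}$$

The proof is in Appendix A. The next lemma is stated for several matrices, for use in Section V. Theorem 1 needs only $m=s=1$.

**Lemma 4.** *For $i=1,\dots,m$, let $\Omega_i\succ0$ and a diagonal matrix $W_i\succeq0$ be indexed by $U$. Suppose that $(W_i)_{vv}(\Omega_i^{-1})_{vv}\le p_v$ for all $i$ and $v$. Call $S'\subseteq U$ admissible if every $\Omega_i-W_i$ is positive definite when restricted to $U\setminus S'$. Let $s\ge1$ be an integer.*

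*(a) An admissible $S'\subseteq\{v:p_v>0\}$ with $c(S')\le sm^{1/s}\sum_vc_vp_v$ can be found deterministically in $\mathrm{poly}(n,m,s)$ operations.*

*(b) If $m=1$, a set that contains each $v$ independently with probability $\min\{1,esp_v\}$ is admissible with probability at least $1-ne^{-s}$.*

*Proof.* We visit the indices in order and either select or release each one. Let $S'$ and $F$ be the indices selected and released so far. Let $W_i^F$ be $W_i$ with the entries outside $F$ set to zero. We maintain the invariant that $\Omega_i-W_i^F$ is positive definite on $U\setminus S'$, so the final $S'$ is admissible. Let $\Psi_i$ be the inverse of this restriction, padded with zeros. For an unvisited $u$, put $q_{iu}=(W_i)_{uu}(\Psi_i)_{uu}$.

When $v$ is visited, let $q=\max_iq_{iv}$. If $q\ge1$, select $v$. Otherwise release it with probability $(1-q)^s$, and select it with the remaining probability. In either case, $v$ is selected with probability at most $sq$.

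Let $\psi$ be column $v$ of $\Psi_i$. Selection replaces $\Psi_i$ by $\Psi_i-\psi\psi^T/\psi_v$. Release occurs only if $q_{iv}<1$, so it preserves the invariant, and it replaces $\Psi_i$ by
$$\Psi_i+\frac{q_{iv}}{1-q_{iv}}\cdot\frac{\psi\psi^T}{\psi_v}.$$

Fix an unvisited $u\ne v$, and let $\lambda=\psi_u^2/(\psi_v(\Psi_i)_{uu})\in[0,1]$. If $q\ge1$, then $q_{iu}$ does not increase. If $q<1$, then $q_{iu}^s$ is multiplied in expectation by at most
$$\big(1-(1-q)^s\big)(1-\lambda)^s+(1-q)^s\Big(1+\frac{\lambda q}{1-q}\Big)^s .$$
This expression is convex in $\lambda$ and equals $1$ at $\lambda=0$ and $\lambda=1$, so it is at most $1$. Thus $q_{iu}^s$ is a supermartingale until $u$ is visited.

(a) Let $\zeta_u$ equal $1$ if $u$ is selected, $0$ if it is released, and $s(\sum_iq_{iu}^s)^{1/s}$ if it is unvisited. By Jensen's inequality and the bound on the selection probability, $\zeta_u$ is a supermartingale. Initially $\zeta_u\le sm^{1/s}p_u$. At each visit, choose an outcome of positive probability that does not increase $\sum_uc_u\zeta_u$. At the end, this sum equals $c(S')$. An index with $p_v=0$ has $q=0$ and is never selected.

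(b) Run the random process with independent uniform variables $\omega_v\in(0,1)$, selecting $v$ when $\omega_v$ is at most its selection probability. At the visit to $v$ we have $\mathbf E\,q^s\le p_v^s$, so $\Pr(q>ep_v)\le e^{-s}$. With probability at least $1-ne^{-s}$, therefore, $S'\subseteq\{v:\omega_v\le esp_v\}$. Supersets of admissible sets are admissible. ∎

We now use the structure of the Laplacian. For $o\in U$, define the positive semidefinite quadratic form
$$Q_o(f)=\frac1{\Gamma_{oo}}\Big(f_o^2+\sum_{\{u,v\}\in E}a_{uv}\,\frac{\Gamma_{uo}+\Gamma_{vo}}2\,(f_u-f_v)^2\Big). \tag{3}$$
For $o\in H$, let $Q_o=0$.

**Lemma 5.** *Let the gains be as in Lemma 3, and let $f\in\mathcal H_H$. Then*
$$\sum_oy_oQ_o(f)\le\gamma^{-1}f^T(L+K)f. \tag{4}$$
*Furthermore, for every $O\subseteq V$ there is a vector $g$ that equals $f$ on $O$, vanishes wherever $f$ does, and satisfies*
$$g^T(L+K)g\le\sum_{o\in O}Q_o(f). \tag{5}$$

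*Proof.* By (2), $y_o/\Gamma_{oo}\le\kappa_o/\gamma$ for $o\in U$. We also have $(L_{UU}+K)\mathbf 1\ge\kappa$ entrywise. Multiplying by the nonnegative matrix $\Gamma$ gives $\sum_o\Gamma_{uo}\kappa_o\le1$ for every $u$. Substituting these two bounds in (3) gives (4).

For (5), let $h$ equal $1$ on $O\cap U$ and $0$ on $H$, and let it satisfy $((L+K)h)_u=0$ on $U\setminus O$. Thus $h_u$ is the probability that a random walk from $u$ reaches $O\cap U$ before it is absorbed by $H$ or by the gains. By the maximum principle, $0\le h\le1$.

For $o\in O\cap U$, put
$$\mu_o=((L+K)h)_o=\kappa_o+\sum_va_{ov}(1-h_v)\ge0 .$$
Then $h_u=\sum_{o\in O\cap U}\Gamma_{uo}\mu_o$ for every $u$. Taking $u=o$ shows that $\mu_o\le1/\Gamma_{oo}$. Consequently $h_u\le\sum_{o\in O\cap U}\Gamma_{uo}/\Gamma_{oo}$.

Set $g_u=h_uf_u$. This vector equals $f$ on $O$, since $f$ vanishes on $H$. On each link,
$$(g_u-g_v)^2=h_uh_v(f_u-f_v)^2+(h_u-h_v)(h_uf_u^2-h_vf_v^2). \tag{6}$$
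Multiply by $a_{uv}$ and sum over links. The last terms sum to $\sum_uh_uf_u^2(Lh)_u$. Adding $g^TKg$ gives
$$g^T(L+K)g=\sum_{\{u,v\}\in E}a_{uv}h_uh_v(f_u-f_v)^2+\sum_{o\in O\cap U}\mu_of_o^2 .$$
Since $h_uh_v\le(h_u+h_v)/2$, the bounds on $h$ and $\mu$ give (5). ∎

**Lemma 6.** *Let the gains be as in Lemma 3. Suppose that $S\supseteq H$ is nonempty and*
$$(\beta-1)f^TKf\le f^TLf\qquad\text{for all }f\in\mathcal H_S. \tag{7}$$
*Then a certificate for $(S,y)$ can be computed efficiently. In setting (P1), it has $A_0=I$.*

*Proof.* Let $M=M_S$, $X=M^TKM$, and $N=I+\theta X$. By (7), $0\preceq X\preceq(\beta-1)^{-1}I$. Define $A_0=N^{-1}$, and define $A_v$ by $z^TA_vz=Q_v(MN^{-1}z)$.

Fix $z$ and $O$. Apply Lemma 5 to $f=MN^{-1}z$. The resulting $g$ lies in $\mathcal H_S$, so $g=Mz'$ for some $z'$. The vector $w=N^{-1}z-z'$ lies in the range of $P_O$, because $Mw=f-g$ vanishes on $O$. Therefore
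$$z^TP_Oz\ \ge\ 2z^Tw-w^Tw\ \ge\ 2z^Tw-w^TNw\ =\ z^TN^{-1}z-z'^TNz'.$$
By (5), $z'^TNz'=g^T(L+\theta K)g\le\sum_{o\in O}z^TA_oz$. This proves the first part of (1).

By (4), $\sum_vy_vA_v\preceq\gamma^{-1}N^{-1}(I+X)N^{-1}$. In setting (P1), $N=I$ and $X\preceq I$, so this sum is at most $(4/B)I$. In setting (P2), $N=I+X$, so
$$A_0-\sum_vy_vA_v\succeq(1-\gamma^{-1})N^{-1}\succeq(1-\gamma^{-1})(1-\beta^{-1})I=\tau I .$$
In both settings, the second part of (1) follows. ∎

*Proof of Theorem 1.* Compute the gains of Lemma 3. Apply Lemma 4(a) with $m=s=1$, $\Omega_1=L_{UU}+K$, and $W_1=\beta K$. By (2), we may take $p_v=(1+\eta)By_v$. Let $S=H\cup S'$. Since $By_v\ge1$ on $H$, the cost bound holds, and $y_v>0$ on $S$.

Admissibility says that $L-(\beta-1)K$ is positive definite on $\mathcal H_S$. This gives (7). It also shows that $S$ is nonempty, because $L\mathbf 1=0$. Lemma 6 supplies the certificate. ∎

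A first consequence is that, on a fixed network, randomizing the leaders or sharing time among leader sets offers little advantage in steady state.

**Theorem 2.** *Let $O$ be any random nonempty leader set, and let $(B,\tau)$ be as in (P1) or (P2). There is a fixed nonempty set $S$ with $c(S)\le B\,\mathbf E\,c(O)$ such that*
$$\tau\,\Sigma_S\preceq\mathbf E\,\Sigma_O,\qquad\text{and}\qquad J(\tau^2\Sigma_S)\le\mathbf E\,J(\Sigma_O)\ \text{ for every convex error measure }J.$$

*Proof.* Apply Theorem 1 with $y_v=\Pr(v\in O)$. There are finitely many sets, so for small enough $\eta$ its cost bound implies $c(S)\le B\,c^Ty$. By (1), $\bar P=\mathbf E\,P_O\succeq\tau I$. With $M=M_S$, Lemma 1 gives $\mathbf E\,\Sigma_O\succeq M\bar PM^T\succeq\tau\Sigma_S$. By Lemma 2(a) and Jensen's inequality,
$$\mathbf E\,J(\Sigma_O)\ge\mathbf E\,\varphi_M(P_O)\ge\varphi_M(\bar P)=J(M\bar P^2M^T)\ge J(\tau^2\Sigma_S).\qquad∎$$

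The loss $4/B$ in setting (P1) has the correct order. Take a star with unit variances, a center of cost zero, and $\lfloor B\rfloor+1$ leaves of cost one. Let $O$ consist of the center and a uniformly random leaf. A set of cost at most $B$ omits some leaf, whose variance is then at least $1$. Hence $\tau$ cannot exceed $1-1/(B+1)$.

### B. Case I – Choosing Leaders within a Budget to Minimize Error

Let $V_0\subseteq V$ be the agents eligible to lead, and let the budget $b$ cover at least one of them. The problem is
$$J^\ast=\min\{J(\Sigma_O):\ \emptyset\ne O\subseteq V_0,\ c(O)\le b\}. \tag{8}$$

We say that $S$ has *error ratio* $\rho$ if $J(\rho^{-2}\Sigma_S)\le J^\ast$. That is, its error vector divided by $\rho$ is at least as good as the optimum. For a homogeneous measure, this says $J(\Sigma_S)\le\rho J^\ast$.

The algorithm searches the polytope
$$Y=\Big\{y\in[0,1]^n:\ y_v=0\text{ for }v\notin V_0,\ \ \sum_vy_v\ge1,\ \ c^Ty\le b\Big\}.$$
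If rounding $y$ gives a poor set, the certificate gives a direction in which to move $y$.

> **Algorithm static-$b$**
>
> **Input:** $L$, $J$, $c$, $V_0$, $b$, a parameter setting, and $\eta\in(0,\tau)$.
>
> 1. Set $t\leftarrow\tau-\eta$, and choose any $y\in Y$.
> 2. Repeat steps 3–6 for $\lfloor n^2/\eta^2\rfloor+1$ rounds.
> 3. Compute $S$ and $A_0,\dots,A_n$ from $y$ by Theorem 1. If $S=V$, return $S$.
> 4. Compute a subgradient $Z$ of $\varphi_{M_S}$ at $tI$. If $Z=0$, return $S$. Otherwise scale $Z$ to have trace one.
> 5. Set $\pi_v\leftarrow\min\{1,\langle Z,A_v\rangle\}$ for each $v\in V$.
> 6. Replace $y$ by the Euclidean projection of $y+(\eta/n)\pi$ onto $Y$.
> 7. Among the sets computed, return one that minimizes $J(t^2\Sigma_S)$.

**Theorem 3.** *Let $J$ be any convex error measure and $\epsilon\in(0,1]$. With suitable parameters, static-$b$ is efficient and returns a nonempty set $S\subseteq V_0$ with either of the following guarantees:*

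*(a) cost at most $(5+4/\epsilon)b$ and error ratio $1+\epsilon$;*

*(b) cost at most $(1+\epsilon)b$ and error ratio $12/\epsilon^2$.*

*Proof.* Every computed set lies in $V_0$ and costs at most $(1+\eta)Bb$. We show that the returned set satisfies $J(t^2\Sigma_S)\le J^\ast$. After a return in step 3 or 4, we have $J(t^2\Sigma_S)\le J(0)\le J^\ast$.

Otherwise, fix an optimal set $O$, and consider a round in which $J(t^2\Sigma_S)>J^\ast$. By Lemmas 1 and 2(a),
$$\varphi_{M_S}(P_O)=J(\Sigma_{S\cup O})\le J^\ast<\varphi_{M_S}(tI).$$
The subgradient inequality gives
$$\langle Z,P_O\rangle<t. \tag{9}$$
By Lemma 2(b), $Z\succeq0$. Let $\sigma=\langle Z,A_0\rangle\le1$. Taking inner products of (1) with $Z$ gives
$$\sum_{v\in O}\langle Z,A_v\rangle>\sigma-t,\qquad\sum_vy_v\langle Z,A_v\rangle\le\sigma-\tau .$$
Since $\sigma-t\le1$, the truncated values satisfy $\pi^T\mathbf 1_O\ge\sigma-t$ and $\pi^Ty\le\sigma-\tau$. Hence $\pi^T(\mathbf 1_O-y)\ge\eta$.

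Now $\mathbf 1_O\in Y$ and $\|\pi\|_2^2\le n$. The next iterate $y'$ therefore satisfies
$$\|y'-\mathbf 1_O\|_2^2\le\|y+(\eta/n)\pi-\mathbf 1_O\|_2^2\le\|y-\mathbf 1_O\|_2^2-\eta^2/n .$$
The initial squared distance is at most $n$, so this cannot happen in every round. The returned set thus has error ratio $1/t$.

The projection in step 6 is a separable convex quadratic program with box constraints and two further constraints. It can be solved in $O(n)$ operations [20], so the algorithm is efficient.

Finally, let $\eta=\epsilon^2/4000$. For (a), use (P1) with $B=4.5+4/\epsilon$, so that
$$\tau-\frac1{1+\epsilon}=\frac{\epsilon^2/2}{(4+4.5\epsilon)(1+\epsilon)}\ge\frac{\epsilon^2}{34}.$$
For (b), use (P2) with $B=1+0.99\epsilon$. By concavity, $1-B^{-1/2}\ge0.99(1-2^{-1/2})\epsilon$, so $\tau\ge0.084\epsilon^2$. In both cases $(1+\eta)B$ is at most the stated cost factor, and $\tau-2\eta\ge1/\rho$ for the stated ratio $\rho$. ∎

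For measures such as the peak error, the oracle can be replaced by simulation. The following is proved in Appendix B.

**Corollary 1.** *Let $J(\Sigma)=\mathbf E\|\xi\|$, for a seminorm whose value and subgradient at a point can be computed. Using Gaussian samples in place of an oracle for $J$, either guarantee of Theorem 3 can be obtained with probability $1-\delta$, in time that is also polynomial in $1/\delta$.*

### C. Case II – Choosing the Minimum-Cost Leader Set to Achieve an Error Bound

Suppose that the costs are integers. Let $b^\ast$ be the least cost of a nonempty set $O\subseteq V_0$ with $J(\Sigma_O)\le\alpha$, and assume that such a set exists.

**Corollary 2.** *With $O(\log(2+c(V_0)))$ calls to static-$b$, one finds $S\subseteq V_0$ with $c(S)\le(5+4/\epsilon)b^\ast$ and $J((1+\epsilon)^{-2}\Sigma_S)\le\alpha$. The corresponding statement holds for the factors of Theorem 3(b).*

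*Proof.* Say that a budget succeeds if the returned set meets the relaxed error bound. Budgets that cover no eligible agent fail. By Theorem 3, every $b\ge b^\ast$ succeeds. Bisection finds an integer $b$ that succeeds while $b-1$ fails. Hence $b\le b^\ast$. ∎

For example, suppose that some $k$ leaders satisfy a list of constraints $C_j\Sigma_OC_j^T\preceq\Theta_j$. Then we find at most $(5+4/\epsilon)k$ leaders that satisfy all of them with $\Theta_j$ replaced by $(1+\epsilon)^2\Theta_j$. This number of leaders depends neither on $n$ nor on the number of constraints.

### D. Limits of Efficient Selection

We use two known results. For fixed $d\ge3$, minimum vertex cover in $d$-uniform hypergraphs is NP-hard to approximate within any constant below $d-1$ [21]. For fixed $\delta>0$, maximum independent set in graphs with $N$ vertices is NP-hard to approximate within $N^{1-\delta}$ [22].

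**Theorem 4.** *Assume P $\ne$ NP. Consider (8) on stars with unit variances and unit costs, with $V_0=V$, and with the homogeneous convex error measure*
$$J(\Sigma)=\max_{F\in\mathcal F}\sum_{v\in F}\sqrt{\Sigma_{vv}},$$
*where $\mathcal F$ is a given list of groups of leaves.*

*(a) For fixed $\epsilon\in(0,1/2)$ and $1\le B<1/\epsilon-1$, no polynomial-time algorithm always attains cost at most $Bb$ and error ratio $1+\epsilon$.*

*(b) For fixed $\rho$, no polynomial-time algorithm always attains cost at most $b$ and error ratio $\rho$.*

*Proof.* A follower leaf has variance at least $1$, with equality if the center is a leader. Thus $J(\Sigma_S)\ge\max_{F\in\mathcal F}|F\setminus S|$, with equality if $S$ contains the center. In both reductions, we run the supposed algorithm for every integer budget up to $n$.

(a) Let $d=\lceil1/\epsilon\rceil\ge3$. Then $B<d-1$ and $(1+\epsilon)(d-1)<d$. Take the vertices of a $d$-uniform hypergraph as leaves and its edges as groups. If its minimum vertex cover has size $k$, then budget $k+1$ gives $J^\ast\le d-1$. The returned set has $J(\Sigma_S)<d$, so its leaves form a vertex cover of size at most $B(k+1)$. Covers of bounded size can be found by enumeration. We obtain a constant approximation factor below $d-1$, contradicting [21].

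(b) We follow a reduction of Chekuri and Khanna [23]. Fix an integer $d>\max\{\rho,2\}$. Take the $N$ vertices of a graph as leaves and its cliques of size at most $d$ as groups. If its largest independent set has size $k$, then budget $N-k+1$ gives $J^\ast\le1$. The returned set leaves at least $k-1$ follower leaves, and these contain no $d$-clique.

By the constructive Erdős–Szekeres bound, a graph with $j^{d-1}$ vertices and no $d$-clique yields an independent set of size $j$. We therefore find an independent set of size $\lfloor(k-1)^{1/(d-1)}\rfloor$. Taking the larger of this set and a single vertex gives an $O(N^{1-1/(d-1)})$ approximation, contradicting [22]. ∎

The cost factor in Theorem 3(a) is thus optimal up to a factor that tends to $4$ as $\epsilon\to0$.

## V. Leader Selection in Dynamic Networks

We now let the topology change. As in [1], changes are assumed slow enough for each topology to be evaluated in steady state. All topologies are connected and undirected, and $\Sigma_S^{(i)}$ denotes the covariance in topology $G_i$.

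### A. Leader Selection Under Switching Between Predefined Topologies

One leader set must serve $G_1,\dots,G_m$. The error is $J(\Sigma_S^{(1)},\dots,\Sigma_S^{(m)})$, where $J(M_1M_1^T,\dots,M_mM_m^T)$ is jointly convex in $M_1,\dots,M_m$ and is given by an oracle. This covers the worst case over the topologies, as well as the expected error over $m$ listed link failure scenarios. The error ratio is defined by scaling all $m$ covariances.

**Theorem 5.** *For $m\ge2$ topologies, Theorem 3 holds with both cost bounds multiplied by $e\lceil\ln m\rceil$, in time that is also polynomial in $m$.*

*Proof.* Given $y$, the set $H$ is the same for all topologies. Compute gains $K_i$ for each $G_i$. Apply Lemma 4(a) to all the pairs $\big((L_i)_{UU}+K_i,\ \beta K_i\big)$, with $s=\lceil\ln m\rceil$, so that $sm^{1/s}\le es$. The resulting set $S=H\cup S'$ satisfies (7) in every topology. By Lemma 6, it has a certificate $A^{(i)}_0,\dots,A^{(i)}_n$ in each.

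In step 4, take a joint subgradient $(Z_1,\dots,Z_m)$ at $(tI,\dots,tI)$. Lemma 2 applies to each argument separately, so $J$ is monotone and every $Z_i\succeq0$. Scale so that $\sum_i\mathrm{Tr}Z_i=1$. In a round that fails the error bound, (9) becomes $\sum_i\langle Z_i,P_O^{(i)}\rangle<t$. The rest of the proof of Theorem 3 applies with $\sum_i\langle Z_i,A_v^{(i)}\rangle$ in place of $\langle Z,A_v\rangle$, for $v=0,\dots,n$. ∎

The logarithm is necessary for every fixed ratio $\rho$, much as in robust submodular selection [24]. Given a set cover instance with $m$ elements, form a star with an ineligible center and one leaf of unit cost per set. In $G_i$, the links to sets containing element $i$ have variance $1/(2\rho^2n)$, and the other links have variance $1$. The variance of the center is at most $1/(2\rho^2n)$ if the leaders cover $i$, and at least $1/n$ otherwise. Let $J$ be the largest standard deviation of the center over the topologies. If the budget allows a cover, every set of error ratio $\rho$ is a cover. Set cover is NP-hard to approximate within $(1-\delta)\ln m$ for every fixed $\delta>0$ [25].

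### B. Leader Selection Under Arbitrarily Time-Varying Topologies

Let all agents be eligible, with unit costs. A sequence of topologies $G_i$ and homogeneous convex error measures $J_i$, $i=1,\dots,T$, is fixed in advance. The pair $(G_i,J_i)$ is revealed only after the leaders $S_i$ are chosen. Write $J_i(S)=J_i(\Sigma_S^{(i)})$, and assume a known bound $J_i(S)\le J_{max}$ for all $i$ and all nonempty $S$. The algorithm uses multiplicative weights [26].

> **Algorithm online-$k$**
>
> **Input:** $k\ge1$, $T$, $J_{max}$, and $\epsilon\in(0,1)$.
>
> 1. Use (P1) with $B=6/\epsilon$. Set $\eta=1$, $s=\lceil\ln(nT)\rceil$, and $w_v\leftarrow1$ for all $v$.
> 2. At step $i$, set $y_v=kw_v/\sum_uw_u$. Put each $v$ in $S_i$ independently with probability $\min\{1,2esBy_v\}$. If none is chosen, use any one agent.
> 3. After $G_i$ is revealed, compute its gains for $y$. Call the step *good* if $S_i$ satisfies (7).
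> 4. If the step is good and $S_i\ne V$, compute the certificate of Lemma 6 and a subgradient $Z$ of $\varphi_{M_{S_i}}$ at $I$. Set $\pi_{iv}=\min\{1,\langle Z,A_v\rangle/J_{max}\}$. Otherwise set $\pi_{iv}=0$.
> 5. Set $w_v\leftarrow w_v(1+\pi_{iv})$, and go to step 2 with the next $i$.

**Theorem 6.** *Algorithm online-$k$ uses at most $1+33k\lceil\ln(nT)\rceil/\epsilon$ leaders per step in expectation, and*
$$(1-\epsilon)\,\mathbf E\sum_{i=1}^TJ_i(S_i)\le\min_{1\le|O|\le k}\sum_{i=1}^TJ_i(O)+J_{max}(k\log_2n+1).$$

*Proof.* The bound on the number of leaders follows from step 2. The set $S_i$ always contains $H$. By Lemma 4(b) with $p_v=2By_v$, each step is good with conditional probability at least $1-1/T$. The steps that are not good thus contribute at most $J_{max}$ in expectation.

Fix $O$, and consider a good step with $S_i\ne V$. Homogeneity gives $\mathrm{Tr}Z=J_i(S_i)$. By the subgradient inequality and (1),
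$$J_i(O)\ge\varphi_{M_{S_i}}(P_O)\ge J_i(S_i)-\sum_{v\in O}\langle Z,A_v\rangle .$$
Since $0\le J_i\le J_{max}$, this and the second part of (1) give
$$J_i(S_i)-J_i(O)\le J_{max}\sum_{v\in O}\pi_{iv},\qquad\sum_vy_v\pi_{iv}\le\frac{4J_i(S_i)}{BJ_{max}}. \tag{10}$$
Both inequalities also hold if $S_i=V$.

Let $\Lambda$ be the sum of $J_i(S_i)$ over the good steps. By (10), the final total weight is at most $n\exp(4\Lambda/(BkJ_{max}))$. The final weight of $v$ is at least $2^{\sum_i\pi_{iv}}$. Since $4/(B\ln2)\le\epsilon$, it follows that
$$\sum_i\pi_{iv}\le\log_2n+\frac{\epsilon\Lambda}{kJ_{max}} .$$
Summing over $v\in O$ and using (10) gives $(1-\epsilon)\Lambda\le\sum_iJ_i(O)+J_{max}k\log_2n$. Adding the remaining steps proves the theorem. ∎

Apart from an additive term that does not grow with $T$, this guarantee is multiplicative in the error itself.

## VI. Comparison with Greedy Selection

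Consider a triangle on agents $r,u,v$, with $n-3\ge3$ leaves attached to $r$. Let $\nu_{uv}=1$ and $\nu_{ru}=\nu_{rv}=1/\delta$, and give each leaf link variance $\delta$. The error combines one spacing with the positions of the leaves:
$$J(\Sigma)^2=\mathrm{Var}(\xi_u-\xi_v)+\sum_{\text{leaves }w}\mathrm{Var}(\xi_w).$$

The best single leader is $r$, which leaves spacing variance $1/(1+\delta/2)$. Adding $u$ or $v$ reduces this to $1/(1+\delta)$, a gain of less than $\delta/2$. Adding both reduces it to zero. Hence $J^2$ is not supermodular.

Each leaf offers a gain of $\delta$, so the greedy algorithm takes $r$ and then every leaf. With $n-2$ leaders, it still has $J^2=1/(1+\delta/2)$. The three leaders $r,u,v$ give $J^2=(n-3)\delta$. Theorem 3(a), with $b=3$ and $\epsilon=1$, finds at most $27$ leaders with $J^2\le4(n-3)\delta$. As $\delta\to0$, this error tends to zero while the greedy error tends to one.

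## VII. Conclusions

In this paper, leader selection under link noise was studied for a general convex measure of the steady-state error on connected undirected networks. We showed that one fixed leader set nearly reproduces any mixture of leader sets, in every direction and at a bounded increase in cost. The certificate for this fact leads to an algorithm whose budget factor, for error ratio $1+\epsilon$, has the optimal order $1/\epsilon$ unless P = NP. The same certificate applies to switching and time-varying topologies.

All of these guarantees exceed the budget, which Theorem 4 shows to be unavoidable in this generality. We have not determined the best constant in the budget factor, or whether the ratio $12/\epsilon^2$ in Theorem 3(b) has the best order.

## References

[1] A. Clark, L. Bushnell, and R. Poovendran, "A supermodular optimization framework for leader selection under link noise in linear multi-agent systems," arXiv:1208.0946, 2012.

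[2] P. Barooah and J. Hespanha, "Graph effective resistance and distributed control: Spectral properties and applications," *IEEE CDC*, 2006.

[3] S. Patterson and B. Bamieh, "Leader selection for optimal network coherence," *IEEE CDC*, 2010.

[4] F. Lin, M. Fardad, and M. Jovanović, "Algorithms for leader selection in stochastically forced consensus networks," arXiv:1302.0450, 2013.

[5] S. Mahalanabis and D. Štefankovič, "Subset selection for Gaussian Markov random fields," arXiv:1209.5991, 2012.

[6] E. Mackin and S. Patterson, "Submodular optimization for consensus networks with noise-corrupted leaders," arXiv:1712.08212, 2017.

[7] P. Yalamanchili and A. Bhaskara, "Graph augmentation for minimizing effective resistances using column subset selection," arXiv:2612.12105, 2026.

[8] V. Guruswami and A. Sinop, "Optimal column-based low-rank matrix reconstruction," *SODA*, 2012.

[9] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, "Near-optimal discrete optimization for experimental design: A regret minimization approach," *Math. Program.*, 2021.

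[10] L. C. Lau and H. Zhou, "A spectral approach to network design," arXiv:2003.07810, 2020.

[11] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," *COLT*, 2015.

[12] J.-H. Lin and J. Vitter, "ε-approximations with minimum packing constraint violation," *STOC*, 1992.

[13] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[14] J. Poulson, "High-performance sampling of generic determinantal point processes," *Phil. Trans. R. Soc. A*, 2020.

[15] J. Batson, D. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[16] M. Cohen, C. Musco, and J. Pachocki, "Online row sampling," *APPROX*, 2016.

[17] R. Frank and R. Seiringer, "Non-linear ground state representations and sharp Hardy inequalities," *J. Funct. Anal.*, 2008.

[18] R. Carr, L. Fleischer, V. Leung, and C. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," *SODA*, 2000.

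[19] H. Brönnimann and M. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, 1995.

[20] N. Megiddo and A. Tamir, "Linear time algorithms for some separable quadratic programming problems," *Oper. Res. Lett.*, 1993.

[21] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Comput.*, 2005.

[22] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory Comput.*, 2007.

[23] C. Chekuri and S. Khanna, "On multidimensional packing problems," *SIAM J. Comput.*, 2004.

[24] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta, "Robust submodular observation selection," *J. Mach. Learn. Res.*, 2008.

[25] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *STOC*, 2014.

[26] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory Comput.*, 2012.

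## Appendix A: Proof of Lemma 3

For $v\in U$, let $z_v=\gamma y_v<1/\beta$. Start with $\kappa_v=z_vD_v/(1-z_v)$. Either $H$ is nonempty or some gain is positive, so $L_{UU}+K\succ0$. Since $\Gamma_{vv}\ge1/(D_v+\kappa_v)$, initially $\kappa_v\Gamma_{vv}\ge z_v$.

While some $v$ has $\kappa_v\Gamma_{vv}>(1+\eta)z_v$, divide that $\kappa_v$ by $1+\eta$. This keeps the matrix positive definite and can only increase $\Gamma$ in the semidefinite order. All the lower bounds $\kappa_u\Gamma_{uu}\ge z_u$ are therefore preserved, and (2) holds at termination. It remains to bound the number of divisions.

Let $\Delta=n\nu_{max}$. The Cauchy–Schwarz inequality along a path gives $(f_u-f_v)^2\le\Delta f^TLf$ for all $u,v$. Recall that $\Gamma_{vv}$ is the maximum of $f_v^2/f^T(L+K)f$ over nonzero $f\in\mathcal H_H$. If $H\ne\emptyset$, it follows that $\Gamma_{vv}\le\Delta$.

If $H=\emptyset$, let agent $r$ have the largest gain. Write $\Gamma=\Gamma'+ww^T$, where $w$ is column $r$ of $\Gamma$ divided by $\sqrt{\Gamma_{rr}}$. Then $\Gamma'$ is the padded inverse of $L+K$ with row and column $r$ deleted, so $\Gamma'_{vv}\le\Delta$. Also $w^TKw\le w^T(L+K)w=1$. Hence
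$$\gamma\le\sum_vz_v\le\mathrm{Tr}(K\Gamma)\le n\kappa_r\Delta+1 ,$$
so $1/\kappa_r\le n\Delta/(\gamma-1)$. Writing $f_v=f_r+(f_v-f_r)$ and applying the Cauchy–Schwarz inequality gives $\Gamma_{vv}\le1/\kappa_r+\Delta$.

In both cases, $\Gamma_{vv}\le\Delta'=\Delta(1+n/(\gamma-1))$, and so $\kappa_v\ge z_v/\Delta'$ throughout. Initially $\kappa_v\le z_vD_v\beta/(\beta-1)$, and a gain with $z_v=0$ is never divided. Each gain is therefore divided at most $\log_{1+\eta}\big(\Delta'D_v\beta/(\beta-1)\big)$ times. Since $\Delta D_v\le n^2\nu_{max}/\nu_{min}$, the procedure is efficient. ∎

## Appendix B: Proof of Corollary 1

Fix a round, and let $M=M_S$ and $j=J(\Sigma_S)$. Let $\chi(x)$ be the computed subgradient of the seminorm at $x$, and let $g$ be a standard Gaussian vector. Define
$$Z=\mathbf E\big[M^T\chi(Mg)\,g^T\big].$$
Then $\langle Z,X\rangle\le\mathbf E\|MXg\|=\varphi_M(X)$, with equality at $X=tI$. Thus $Z$ is a subgradient at $tI$, and $\mathrm{Tr}Z=j$.

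Every vector $a=M^T\chi(x)$ satisfies $|a^Tg|\le\|Mg\|$. Taking expectations gives $\|a\|_2\le\sqrt{\pi/2}\,j$. The mean of $N$ samples therefore estimates $Z$ with expected squared Frobenius error at most $2nj^2/N$. Let $\hat Z$ be the projection of this mean onto the positive semidefinite cone. Projection does not increase the error.

By Markov's inequality and a union bound, $N=\mathrm{poly}(n,1/\eta,1/\delta)$ samples per round suffice for the following to hold with probability $1-\delta$: in each of $\lfloor4n^2/\eta^2\rfloor+1$ rounds, $\hat Z-Z$ has trace norm at most $\eta j/4$. On this event, $\hat Z=0$ exactly when $j=0$. Otherwise $\hat Z$ and $Z$, scaled to trace one, differ by at most $\eta/2$ in trace norm.

Run static-$b$ for that many rounds, using $\hat Z$ and step size $\eta/(2n)$. Inequality (9) becomes $\langle\hat Z,P_O\rangle<\tau-\eta/2$. The proof of Theorem 3, with margin $\eta/2$, shows that some computed set has $tJ(\Sigma_S)\le J^\ast$.

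Return the set whose estimate $\mathrm{Tr}\hat Z$, taken before scaling, is smallest. This loses a factor of at most $(1+\eta/4)/(1-\eta/4)$. The returned set thus has error ratio $1/(\tau-2\eta)$, which the parameters of Theorem 3 allow. ∎
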